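# ONE EXCEPTIONAL HESSIAN EIGENVALUE CANCELS THE WORST-CASE GAIN FROM SPECTRAL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear system, a one-dimensional correction removes an isolated eigenvalue, and conjugate gradients then profit from the clustering of the remaining spectrum. We show that this principle fails for nonlinear functionals when only the spectra of the Hessians are prescribed. Consider the $C^\infty$ functionals whose Hessian, at every point, has its spectrum in $[\gamma,\delta]$ and, apart from at most one simple eigenvalue, within $\varepsilon$ of the two endpoints. For every $\varepsilon>0$, these functionals approximate every $\gamma$-strongly convex functional with $\delta$-Lipschitz gradient, in value and gradient, uniformly on compact sets. In an infinite-dimensional Hilbert space with $\delta/\gamma\ge4$, minimizing them to relative accuracy $\xi\le1/4$ takes on the order of $\sqrt{\delta/\gamma}\,\log(1/\xi)$ steps in the worst case, just as without clustering. This holds even for randomized methods that use all derivatives and minimize exactly over finite-dimensional subspaces. No bound on third derivatives is imposed.

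## 1. INTRODUCTION

Let $H$ be a real Hilbert space, and let $0<\gamma<\delta$ and $\kappa=\delta/\gamma$. Denote by $\mathcal F(\gamma,\delta)$ the class of differentiable functionals whose gradient satisfies

$$\gamma\|x-y\|^2\le (F'(x)-F'(y),\,x-y)\le\delta\|x-y\|^2\qquad\forall x,y\in H. \tag{1}$$

The problem is to find the minimizer $x^*$ of $F$.

When $F$ is quadratic, El-Attar [1] takes steps of the form

$$x_k=x_{k-1}-\tau_kF'(x_{k-1})+w_k, \tag{2}$$

where $w_k$ lies in a finite-dimensional correction space, and $\tau_k,w_k$ minimize $F(x_k)$. The rate is then governed by the operator that remains when the correction space is eliminated. That paper closes by proposing two extensions: to conjugate gradients, and to quasi-Newton methods for nonlinear functionals.

For linear systems the first extension is the deflated conjugate gradient method [2]. It is well understood that a spectrum made of tight clusters and a few isolated eigenvalues is much more favourable than $\kappa$ suggests [3].

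For nonlinear functionals, gains of this type have been obtained from additional structure. Kelner et al. [4] treat sums of functionals acting on fixed orthogonal subspaces, and Oymak [5] also assumes a fixed splitting. The gain in [4] is lost without orthogonality, but that statement constrains the summands and not the spectrum of their sum. Goujaud et al. [6] obtain local acceleration from a spectral gap. The methods of [7,8] exploit a few large eigenvalues under quantitative smoothness of the Hessian.

We ask whether the spectral picture alone is enough, and take a particularly favourable case. For $0<\varepsilon<(\delta-\gamma)/2$, let $\mathcal S_\varepsilon$ be the class of $C^\infty$ functionals in $\mathcal F(\gamma,\delta)$ such that, **at every point** $x$,

$$\text{the spectral subspace of }F''(x)\text{ for }(\gamma+\varepsilon,\ \delta-\varepsilon)\text{ has dimension at most one.} \tag{3}$$

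The eigenvectors and the sizes of the two clusters may vary with $x$. When $\varepsilon$ is small, three conjugate gradient steps solve every linearized problem almost exactly.

We prove that the nonlinear problem is nevertheless as hard as the general one.

i) In every dimension, $\mathcal S_\varepsilon$ is dense in $\mathcal F(\gamma,\delta)$, in the sense of uniform convergence of values and gradients on compact sets (Theorem 1).

ii) Every finite run of a deterministic gradient method on a member of $\mathcal F(\gamma',\delta')$, where $\gamma<\gamma'<\delta'<\delta$, occurs unchanged on a member of $\mathcal S_\varepsilon$ (Theorem 2).

iii) In infinite dimension, with $\kappa>2$, no method can guarantee a relative error below $\frac12(1-\sqrt{2/\kappa})^N$ on $\mathcal S_\varepsilon$ after $N$ steps. The method may use randomization, all derivatives, and a new correction space of any finite dimension at each step (Theorem 3).

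If the Hessian were only required to exist almost everywhere, the approximation would be easy. The Moreau envelope of a polyhedral function has an orthogonal projector as its Hessian on each cell. The difficulty lies at the corners where many cells meet, since ordinary smoothing there places many eigenvalues in the gap at once. We deform all corners so that the eigenvalues cross the gap one at a time.

The deformation combines maps that vary slowly in the logarithm of the radius, as in the work of John [9], with the positivity of compound matrices due to Gantmacher and Krein [10]. Our signs are those of the Jordan-Wigner transformation. The closest geometric result known to us is the simplification of Lagrangian singularities by Álvarez-Gavela [11]. In the present language it concerns the multiplicity of one prescribed eigenvalue, and it does not preserve the bounds (1). We also use the interpolation formula of [12]. The lower bound follows the usual pattern of a smoothed maximum of affine functions [13] and a chain that is insensitive to small coordinates [14].

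## 2. SMOOTHING WITH ONE EXCEPTIONAL EIGENVALUE

We first construct a smooth substitute for the function $\frac12\sum_i (y_i)_+^2$ whose small Hessian eigenvalues are widely separated, up to an arbitrarily small error.

**Lemma 1:**

Let $m\ge2$ and $\theta>0$. There is a constant $K=K(m,\theta)$ such that, for every $r>0$, there are a $C^\infty$ function $\Theta:\mathbb R^m\to[0,\infty)$ and positive semidefinite matrices $B(y)$ with the following properties.

(a) $\Theta(y)=0$ if all $y_i\le-r$, and $\|\Theta'(y)\|\le Kr$ if all $y_i\le r$.

(b) $\|\Theta''(y)-B(y)\|\le r$ and $\|B(y)\|\le K$.

(c) If $y_j>r$, column $j$ of $B(y)$ is the unit vector $e_j$. If $y_j<-r$, that column is zero and $\partial_j\Theta(y)=0$.

(d) The eigenvalues $b_1\ge\dots\ge b_m$ of $B(y)$ satisfy

$$b_{p+1}\le(\theta+Kb_{p+1})\,b_p,\qquad 1\le p<m. \tag{4}$$

**Proof:**

*Step 1. Matrices that align coordinate subspaces.* Let $I$ and $P$ be disjoint subsets of $\{1,\dots,m\}$, with $|I|\ge2$. Define a symmetric $m\times m$ matrix $J=J(I,P)$ by

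$$J_{ii'}=J_{i'i}=(-1)^{\#\{j\in P:\ i<j<i'\}} \tag{5}$$

for consecutive elements $i<i'$ of $I$. All other entries are zero, so $\|J\|\le2$.

Write $M^{\wedge p}$ for the action of a matrix $M$ on $\bigwedge^p\mathbb R^m$. This space has the orthonormal basis $e_S=e_{i_1}\wedge\dots\wedge e_{i_p}$, where $S=\{i_1<\dots<i_p\}$. Let $C(I,P,p)$ be the convex cone generated by the $e_S$ with $S\setminus I=P$.

The generator of the group $(e^{tJ})^{\wedge p}$ applies $J$ to one factor of $e_S$ at a time. It therefore moves an element of $S\cap I$ to a neighbouring position of $I$ that is not in $S$. Restoring the order of the factors produces exactly the sign (5), so each resulting coefficient is $+1$. On the span of the cone, the generator is thus the adjacency matrix of a connected graph.

It follows that $(e^{tJ})^{\wedge p}$ preserves the cone for $t\ge0$. By the Perron-Frobenius theorem, the images of all nonzero vectors of the cone converge in direction to one ray as $t\to\infty$, and they do so uniformly.

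Put $\theta_1=(2^{-m}\theta)^{1/2}$. An invertible map multiplies the sine of an angle by at most the square of its condition number. We can therefore choose positive numbers $T_m,T_{m-1},\dots,T_2$, in this order, with the following property.

> (A) Let $|I|=k$. Let $Z$ be a product having at most one factor $e^{t_lJ_l}$ for each $l>k$, where $J_l$ has the form (5) and $0\le t_l\le T_l$. Then, for all $P$ and $p$, any two nonzero vectors of $(Ze^{T_kJ(I,P)})^{\wedge p}\,C(I,P,p)$ make an angle whose sine is at most $\theta_1/2$.

Set $K_0=\exp(2\sum_kT_k)$. Constants in $O(\cdot)$ below depend only on $m$ and $\theta$.

*Step 2. The change of variables.* Let $\omega\ge2\sqrt m\,K_0$ be large, and put

$$s_k=\tfrac r3\,\omega^{3(k-m)},\qquad k=1,\dots,m.$$

Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $|I|=k\ge2$, let $y_I$ be the part of $y$ indexed by $I$, and define

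$$U_I=\{y:\ \|y_I\|<s_k/\omega,\quad |y_j|>s_k\ \text{ for all } j\notin I\},$$

$$t_I(y)=T_k\,\beta\!\left(\frac{\log(s_k/\|y_I\|)}{\log\omega}\right)\prod_{j\notin I}\beta\!\left(\frac{|y_j|}{s_k}\right). \tag{6}$$

The first cutoff is taken to be $1$ at $y_I=0$. The function $t_I$ is smooth, and it vanishes with all its derivatives outside $U_I$. For fixed $k$, the sets $U_I$ have disjoint closures. Hence we obtain a smooth map $\psi_k$ by setting

$$\psi_k(y)=e^{t_I(y)J(I,P)}\,y\quad\text{on }U_I,\qquad P=\{j\notin I:\ y_j>0\},$$

and $\psi_k(y)=y$ elsewhere.

On $U_I$, formula (6) gives $\|y_I\|\,\|t_I'\|+\|y_I\|^2\|t_I''\|=O(1/\log\omega)$. Since $J$ acts only on $y_I$, it follows that

$$D\psi_k=e^{t_IJ}+O(1/\log\omega),\qquad \|y_I\|\,\|D^2\psi_k\|=O(1/\log\omega). \tag{7}$$

Choose a smooth function $\varphi$ that vanishes on $(-\infty,0]$, with $0\le\varphi''\le1$ everywhere and $\varphi''=1$ on $[s_1,\infty)$. Then $0\le\varphi'(t)\le t_+$. Define

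$$\chi=\psi_2\circ\dots\circ\psi_m,\qquad \Theta(y)=\sum_i\varphi(\chi_i(y)).$$

Fix $y$, and put $y^m=y$, $y^{k-1}=\psi_k(y^k)$ and $z=y^1=\chi(y)$. Set

$$M=D\chi(y),\qquad \Delta=\operatorname{diag}(\varphi''(z_i)),\qquad B=M^T\Delta M.$$

*Step 3. Properties (a), (b), (c).* Call stage $k$ *active* if $y^k\in U_{I_k}$ for some set $I_k$ of size $k$. Let $E_k$ be the exponential applied at that stage. At an inactive stage, let $E_k$ be the identity.

An active stage changes only the coordinates in $I_k$, and these have modulus less than $s_k$ both before and after it. The other coordinates have modulus greater than $s_k$, so no stage $l\le k$ touches them. Consequently, for every active stage $k$,

$$z_j=y^k_j\ \ (j\notin I_k),\qquad I_l\subset I_k\ \ (l<k\text{ active}),\qquad \|z_{I_k}\|\le K_0\|y^k_{I_k}\|. \tag{8}$$

Also $|z_j-y_j|\le r$ for all $j$. By (7),

$$M^T=E_m\cdots E_2+O(1/\log\omega). \tag{9}$$

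Thus $\|M\|,\|M^{-1}\|\le2K_0$ for large $\omega$. This proves (a) and the bound on $\|B\|$.

Near a point with $|y_j|>r$, we have $\chi_j(y)=y_j$, and the other components of $\chi$ do not depend on $y_j$. This proves (c).

Next, $\Theta''-B=\sum_i\varphi'(z_i)\chi_i''$. By the chain rule, $\chi_i''$ is a sum over the active stages $k$ and the indices $j\in I_k$. Each term contains the second derivative of component $j$ of $\psi_k$, multiplied by bounded factors. One of these factors is

$$\partial_j(\psi_2\circ\dots\circ\psi_{k-1})_i\,(y^{k-1}),$$

where the composition is the identity if $k=2$.

If $i\notin I_k$, this factor is zero, since the composition leaves coordinate $i$ unchanged near $y^{k-1}$. If $i\in I_k$, then $\varphi'(z_i)\le K_0\|y^k_{I_k}\|$ by (8), and the second estimate in (7) applies. Hence $\Theta''-B=O(1/\log\omega)$ uniformly in $y$. This proves (b) for large $\omega$.

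*Step 4. Alignment at every corner.* Call a set $S$ *admissible* if it contains every $i$ with $z_i\ge s_1$ and no $i$ with $z_i\le0$. For $|S|=p$, put $v_S=(M^T)^{\wedge p}e_S$. We claim that

$$\sin\angle(v_S,v_{S'})\le\theta_1\quad\text{for admissible }S,S'\text{ of the same size.} \tag{10}$$

Suppose $S\ne S'$. Then at least two coordinates of $z$ lie in $(0,s_1)$. Let $k\in\{2,\dots,m\}$ be the largest integer for which at least $k$ coordinates of $z$ have modulus at most $2s_{k-1}$. By maximality, there is a set $I$ of size $k$ with

$$|z_i|\le2s_{k-1}\ \ (i\in I),\qquad |z_j|>2s_k\ \ (j\notin I).$$

By Step 3, an index $j\notin I$ belongs to no $I_l$ with $l\le k$. For $i\in I$ we have $|y^{k-1}_i|\le2s_{k-1}$, whether or not a later stage changes that coordinate. Hence $y^{k-1}\in U_I$.

Stage $k$ must be active, since otherwise $y^k=y^{k-1}\in U_I$, a contradiction. Therefore $I_k=I$, and

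$$\|y^k_I\|\le2\sqrt m\,K_0s_{k-1}\le s_k/\omega^2.$$

All the cutoffs in (6) now equal one, so $t_I(y^k)=T_k$.

At each active stage $l$, the set $P$ used in the definition of $\psi_l$ equals both $S\setminus I_l$ and $S'\setminus I_l$. This follows from (8) and admissibility. The cones $C_l=C(I_l,S\setminus I_l,p)$ therefore contain $e_S$ and $e_{S'}$, and $E_l^{\wedge p}$ preserves $C_l$. Since the sets $I_l$ increase with $l$, so do the cones.

Thus $(E_{k-1}\cdots E_2)^{\wedge p}$ maps both $e_S$ and $e_{S'}$ into $C_k$. Property (A) and equation (9) give (10) for large $\omega$, uniformly in $y$.

*Step 5. Property (d).* We may assume $b_{p+1}>0$. We have

$$B^{\wedge p}=\sum_{|S|=p}\Delta_S\,v_Sv_S^T,\qquad \Delta_S=\prod_{i\in S}\varphi''(z_i). \tag{11}$$

The two largest eigenvalues of this matrix are $\Pi=b_1\cdots b_p$ and $\Pi b_{p+1}/b_p$. Let $d_1\ge\dots\ge d_m$ be the diagonal entries of $\Delta$. Each $d_i$ is within a factor $4K_0^2$ of $b_i$.

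If $S$ is not admissible, then either $\Delta_S=0$, or $S$ omits an index at which $\varphi''=1$. In the second case $d_1=1$, and

$$\Delta_S\le d_2\cdots d_{p+1}=d_1\cdots d_{p+1}=O(\Pi b_{p+1}).$$

So the non-admissible terms of (11) have total norm at most $K\Pi b_{p+1}$, for a suitable $K(m,\theta)$.

Each admissible term has norm at most $\Pi$, because all terms are positive semidefinite. Restrict (11) to the hyperplane orthogonal to one admissible $v_S$, if there is one. By (10), each admissible term is at most $\theta_1^2\Pi$ on this hyperplane. The minimax principle yields

$$\Pi b_{p+1}/b_p\le(2^m\theta_1^2+Kb_{p+1})\,\Pi,$$

which is (4). ∎

We now use $\Theta$ as a penalty function to smooth an arbitrary polyhedral function.

**Lemma 2:**

Let $G=\max_{1\le i\le m}\ell_i$, where the $\ell_i$ are continuous affine functions on $H$ with gradients $g_i$. Let $0<\nu\le\frac12$. There is a $C^\infty$ functional $\tilde G$ such that, for all $x\in H$:

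(a) $|\tilde G(x)-G(x)|\le\nu$.

(b) $\tilde G'(x)\in\operatorname{span}\{g_i:\ \ell_i(x)\ge G(x)-\nu\}$.

(c) $\tilde G''(x)$ has finite rank, is bounded below by $-\nu$, and has at most one eigenvalue in $[\nu,1/\nu]$, counted with multiplicity.

**Proof:**

The case $m=1$ is trivial, so let $m\ge2$. For every affinely dependent subfamily of the $g_i$, fix a nontrivial relation $\sum c_ig_i=0$ with $\sum c_i=0$. Then $\sum c_i\ell_i$ is a constant. Change the constant terms of the $\ell_i$ by at most $\nu/4$ so that all these constants are nonzero. It suffices to treat the modified $G$, with $\nu/2$ in place of $\nu$ in (a) and (b).

For all sufficiently small $\mu>0$ and all $x$, the gradients indexed by

$$\mathcal A(x)=\{i:\ \ell_i(x)\ge G(x)-6\mu\}$$

are now affinely independent. For any affinely independent subfamily $\mathcal A$ and any $j\in\mathcal A$, the map

$$Ev=\big((g_i-g_j,v)\big)_{i\in\mathcal A\setminus\{j\}}$$

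is onto. Choose $\Gamma\ge1$ so that the singular values of all these maps lie in $[1/\Gamma,\Gamma]$. Put $R=2\Gamma^2/\nu$.

Apply Lemma 1 with $\theta=1/(4R^2)$. This fixes $K$. Then take $\mu$ sufficiently small, and finally take $r$ sufficiently small in terms of $\mu$. With $\ell=(\ell_i)$ and $\mathbf 1=(1,\dots,1)$, define

$$\tilde G(x)=\min_{s\in\mathbb R}f_x(s),\qquad f_x(s)=s+\mu^{-1}\Theta(\ell(x)-s\mathbf 1). \tag{12}$$

For $s\ge G(x)-r$, Lemma 1(a) gives $0<f_x'(s)<2$. For $s<G(x)-r$, parts (b) and (c) of Lemma 1 give $f_x''(s)\ge(1-mr)/\mu\ge1/(2\mu)$. Hence there is a unique minimizer $s(x)$. It is smooth by the implicit function theorem, and

$$G(x)-5\mu<s(x)<G(x)-r.$$

Since $\Theta\ge0$ and $f_x(G(x)+r)=G(x)+r$, assertion (a) follows.

Put $y=\ell(x)-s(x)\mathbf 1$. If $i\notin\mathcal A(x)$, then $y_i<-r$, and so $\partial_i\Theta(y)=0$. As $\tilde G'(x)=\mu^{-1}\sum_i\partial_i\Theta(y)g_i$, assertion (b) follows.

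Differentiating (12) twice, with $gv=((g_i,v))_i$, we obtain

$$(\tilde G''(x)v,v)=\mu^{-1}\min_{t\in\mathbb R}\big(\Theta''(y)(gv-t\mathbf 1),\ gv-t\mathbf 1\big). \tag{13}$$

Let $Q$ be the operator obtained by replacing $\Theta''(y)$ with $B(y)$ in (13). Both matrices have norm at most $K+1$, and their quadratic forms at $\mathbf 1$ are at least $\frac12$. On such matrices the Schur complement in (13) is a Lipschitz function. Thus, for small $r$,

$$\|\tilde G''(x)-Q\|\le\nu/2\qquad\text{for all }x.$$

Both operators vanish on the orthogonal complement of the $g_i$, and $Q\ge0$. It remains to show that $Q$ has at most one eigenvalue in $[\nu/2,2/\nu]$.

Choose $j$ with $\ell_j(x)=G(x)$. Then $y_j>r$. By Lemma 1(c), $B(y)$ is the direct sum of the number $1$ at index $j$, a block $B_1$ on $\mathcal A(x)\setminus\{j\}$, and a zero block. If $\mathcal A(x)=\{j\}$, then $Q=0$. Otherwise,

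$$Q=\mu^{-1}E^*B_2E,\qquad (B_2u,u)=\min_t\big[t^2+(B_1(u-t\mathbf 1),u-t\mathbf 1)\big].$$

If $B_1$ is invertible, then $B_2^{-1}=B_1^{-1}+\mathbf 1\mathbf 1^T$. Corresponding ordered eigenvalues $b$ of $B_1$ and $c$ of $B_2$ therefore satisfy

$$\frac b{1+mb}\le c\le b.$$

By continuity, this also holds when $B_1$ is singular.

Suppose that $Q$ has two eigenvalues in $[\nu/2,2/\nu]$. Then $B_2$ has two in $[\mu/R,\mu R]$. For $m\mu R\le\frac12$, the matrix $B_1$, and hence $B(y)$, has two in $[\mu/R,2\mu R]$. Applying (4) to two consecutive eigenvalues in this interval gives

$$\frac1{2R^2}\le\frac1{4R^2}+2K\mu R.$$

This is false for small $\mu$, and (c) is proved. ∎

## 3. RATE OF CONVERGENCE

To pass from Lemma 2 to the class $\mathcal S_\varepsilon$, introduce the Moreau envelopes

$$h_G(y)=\min_x\big[G(x)+\tfrac12\|x-y\|^2\big],\qquad h(y)=\min_x\big[\tilde G(x)+\tfrac12\|x-y\|^2\big]. \tag{14}$$

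Both problems are strongly convex. Denote their minimizers by $x(y)$ and $\tilde x(y)$. Lemma 2(a) and the strong convexity of the first problem give

$$|h-h_G|\le\nu,\qquad \|h'(y)-h_G'(y)\|=\|\tilde x(y)-x(y)\|\le2\sqrt\nu. \tag{15}$$

The relation $y=\tilde x+\tilde G'(\tilde x)$ shows that $h$ is $C^\infty$, with

$$h'(y)=\tilde G'(\tilde x),\qquad h''(y)=\tilde G''(\tilde x)\big(I+\tilde G''(\tilde x)\big)^{-1}. \tag{16}$$

So the spectrum of $h''(y)$ lies in $[-2\nu,1]$, and at most one eigenvalue lies in $(\nu,1-\nu)$.

Let $0<a\le\varepsilon/2$ and $\nu\le a/(4\delta)$. Put $L=\delta-\gamma-2a$ and

$$F(y)=\tfrac12(\gamma+a)\|y\|^2+L\,h(y). \tag{17}$$

The spectrum of $F''(y)$ lies in $[\gamma+a/2,\ \delta-a]$, and at most one eigenvalue lies in $(\gamma+5a/4,\ \delta-5a/4)$. Hence $F\in\mathcal S_\varepsilon$.

Moreover, $F$ remains in $\mathcal S_\varepsilon$ when we add a $C^\infty$ functional whose Hessian has norm at most $a/2$. Indeed, the spectral subspace of a selfadjoint operator $A$ for $(c-d,c+d)$ has dimension at most one exactly when $\|(A-cI)v\|\ge d\|v\|$ on a subspace of codimension at most one. The perturbation reduces $d$ by at most $a/2$.

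**Theorem 1:**

Let $H$ be any real Hilbert space, and let $0<\varepsilon<(\delta-\gamma)/2$.

i) Let $F_0\in\mathcal F(\gamma',\delta')$, where $\gamma<\gamma'<\delta'<\delta$. For any finite set of points, some $F\in\mathcal S_\varepsilon$ has the same values and gradients as $F_0$ at these points.

ii) Let $F_0\in\mathcal F(\gamma,\delta)$. For any compact set $X\subset H$ and any $\zeta>0$, some $F\in\mathcal S_\varepsilon$ satisfies $|F-F_0|+\|F'-F_0'\|\le\zeta$ on $X$.

**Proof:**

i) Let the distinct points be $y_1,\dots,y_m$. Choose $0<a\le\varepsilon/2$ with $\gamma+a\le\gamma'$ and $\delta'\le\delta-a$. The functional

$$h_0=L^{-1}\big(F_0-\tfrac12(\gamma+a)\|\cdot\|^2\big)$$

is convex and has a $1$-Lipschitz gradient. With $g_i=h_0'(y_i)$, it satisfies the standard inequality [15, Theorem 2.1.5]

$$h_0(y_j)\ge h_0(y_i)+(g_i,y_j-y_i)+\tfrac12\|g_i-g_j\|^2. \tag{18}$$

As in [12], put

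$$x_i=y_i-g_i,\qquad \ell_i(x)=h_0(y_i)-\tfrac12\|g_i\|^2+(g_i,x-x_i),\qquad G=\max_i\ell_i.$$

Inequality (18) says that $\ell_j(x_j)\ge\ell_i(x_j)$. Thus $g_j$ is a subgradient of $G$ at $x_j$, and $x(y_j)=x_j$. Consequently $h_G(y_j)=h_0(y_j)$ and $h_G'(y_j)=g_j$.

By (15), the functional (17) matches the value and gradient of $F_0$ at each $y_j$ up to $O(\sqrt\nu)$. Take smooth radial cutoffs, independent of $\nu$, that equal one near the points $y_j$ and have disjoint supports. Remove the error at each $y_j$ by adding its cutoff multiplied by an affine function. The added Hessian has norm $O(\sqrt\nu)$, which is at most $a/2$ for small $\nu$. The corrected functional belongs to $\mathcal S_\varepsilon$.

ii) For small $t>0$, the functional $F_1=(1-t)F_0+\frac t4(\gamma+\delta)\|\cdot\|^2$ satisfies the hypothesis of i). Its values and gradients are as close as we wish to those of $F_0$ on $X$. Apply i) to $F_1$ on a finite net of $X$. The difference $F-F_1$ vanishes to first order on the net and has a $2\delta$-Lipschitz gradient. A sufficiently fine net gives the assertion. ∎

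**Theorem 2:**

Consider a deterministic method that obtains its information from finitely many evaluations of the functional and its gradient. Let $F_0\in\mathcal F(\gamma',\delta')$, where $\gamma<\gamma'<\delta'<\delta$. There is an $F\in\mathcal S_\varepsilon$, on the same space, on which the method produces the same points, values and gradients as on $F_0$. The two functionals also have the same minimizer and the same minimum value.

**Proof:**

Run the method on $F_0$. Apply Theorem 1 i) to the initial point, the evaluation points, the output and the minimizer of $F_0$. By induction on the evaluations, the run on $F$ is the same. The gradient of $F$ vanishes at the minimizer of $F_0$, so this point minimizes $F$. ∎

In sufficiently high dimension, the optimal worst-case value of $\|x_N-x^*\|/\|x_0-x^*\|$ for such methods on $\mathcal F(\gamma,\delta)$ is known exactly [16,17]. It depends continuously on $\kappa$. Letting $\gamma'\to\gamma$ and $\delta'\to\delta$ in Theorem 2 shows that the optimal value on $\mathcal S_\varepsilon$ is the same number. Condition (3) therefore does not improve even the constant.

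## 4. GENERAL COMPUTATIONAL SCHEMES

Theorem 2 leaves open whether random probing, knowledge of the exceptional eigenvector, or large correction spaces could help. We now allow all three. A *scheme with $N$ rounds* starts from $x_0=0$ and proceeds as follows.

Step 1. In round $k$, choose a compact set $X_k\subset H$, using the earlier answers and a random seed.

Step 2. Receive the value of $F$ and all its derivatives at every point of $X_k$.

Step 3. After round $N$, output a point $x_N$, using all the answers and the seed.

All choices are assumed measurable in the seed. There is no limit on arithmetic or storage.

The minimizer of $F$ on an affine subspace through $x$ lies within $\|F'(x)\|/\gamma$ of $x$. So, once the gradient at $x$ is known, exact minimization over such a subspace of finite dimension takes one round. This covers iteration (2), with a new correction space at each step, and its conjugate gradient, quasi-Newton and Newton variants.

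**Theorem 3:**

Let $H$ be infinite-dimensional, and let $\kappa>2$, $0<\varepsilon<(\delta-\gamma)/2$ and $0<\alpha<1$. For every scheme with $N$ rounds, there is an $F\in\mathcal S_\varepsilon$ with $x^*\ne x_0$ such that, with probability at least $1-\alpha$,

$$\|x_N-x^*\|\ \ge\ \frac12\left(1-\sqrt{2/\kappa}\right)^N\|x_0-x^*\|. \tag{19}$$

**Proof:**

Put $\rho=1-\sqrt{2/\kappa}$. Since $\kappa(1-\rho)^2=2$, we can choose $0<a\le\varepsilon/2$ so that $\kappa'=(\delta-a)/(\gamma+a)$ satisfies

$$\kappa'(1-\rho)^2>1+\rho^2. \tag{20}$$

Take $n>N$ so large that

$$\sum_{i=N+1}^n\rho^{2i}\ge\frac12\,\rho^{2N}\sum_{i=1}^n\rho^{2i}. \tag{21}$$

On $\mathbb R^n$, with the convention $z_0=1$, define

$$G(z)=\sum_{i=1}^n\lambda_i\,(z_{i-1}-z_i-c_i)_+,\qquad c_i=\rho^{i-1}(1-\rho),\qquad \lambda_i=\frac{\rho^i}{\kappa'(1-\rho)}.$$

This is the maximum of $2^n$ affine functions, one for each subset of the terms. Its subgradients have components $q_{i+1}-q_i$, where $0\le q_i\le\lambda_i$ and $q_{n+1}=0$. Let $h$ be given by Lemma 2 and (14).

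For orthonormal vectors $u_1,\dots,u_n\in H$, to be chosen below, put

$$F(x)=\tfrac12(\gamma+a)\|x\|^2+L\,h\big((u_1,x),\dots,(u_n,x)\big). \tag{22}$$

As with (17), $F\in\mathcal S_\varepsilon$ when $\nu$ is small.

*The minimizer.* First replace $h$ by $h_G$ in (22). Interchanging the two minimizations shows that the minimizer is $(1-1/\kappa')\sum z_iu_i$, where $z$ minimizes $G(z)+\|z\|^2/(2\kappa')$.

The solution is $z_i=\rho^i$. Indeed, every term of $G$ is then at its kink, and the optimality conditions $z_i/\kappa'=q_i-q_{i+1}$ hold with $q_i=\sum_{j=i}^n\rho^j/\kappa'\le\lambda_i$. By (15) and strong convexity, the minimizer of (22) therefore satisfies

$$\Big\|x^*-(1-1/\kappa')\sum_{i=1}^n\rho^iu_i\Big\|\le2\sqrt{\kappa\nu}. \tag{23}$$

*The chain property.* By (20), for all sufficiently small $b>0$,

$$c_i-\lambda_{i-1}-\lambda_{i+1}\ge4b,\qquad 2\le i\le n.$$

Let $1\le k\le n$, and suppose that $|y_j|<b$ for all $j\ge k$. The minimizer $z$ in the definition of $h_G(y)$ satisfies $z_i=y_i+q_i-q_{i+1}$. Hence, for $i>k$,

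$$z_{i-1}-z_i-c_i\le2b+\lambda_{i-1}+\lambda_{i+1}-c_i\le-2b.$$

Take $\nu$ so small that $4\sqrt\nu\le b$ and $\nu<b\lambda_n$. By (15), the same expression is at most $-b$ at $\tilde x(y)$. At that point, every affine piece containing a term with $i>k$ lies more than $\nu$ below $G$.

Lemma 2(b) and (16) now give $\partial_jh(y)=0$ for $j>k$. The region under consideration is convex, so

$$h(y)=h(y_1,\dots,y_k,0,\dots,0)\qquad\text{whenever }|y_j|<b\text{ for all }j\ge k. \tag{24}$$

*The choice of the vectors.* Let $F_k$ be the functional (22) with the arguments of $h$ after the $k$-th replaced by zero. Consider an auxiliary run in which round $k$ is answered using $F_k$. Put $X_{N+1}=\{x_N\}$ for this run. The random set $X_k$ depends only on the seed and on $u_1,\dots,u_{k-1}$.

Fix an orthonormal sequence $(f_l)$ in $H$. For every compact set $X$, we have $\sup_{x\in X}|(f_l,x)|\to0$. For a random compact set, the same convergence holds in probability. We can therefore choose $u_1,\dots,u_n$ successively, as distinct members of this sequence, so that for each $j$, with probability at least $1-\alpha/n$,

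$$|(u_j,x)|<b\qquad\text{for all }x\in X_k,\quad k\le\min(j,N+1). \tag{25}$$

These choices do not depend on the realized seed.

With probability at least $1-\alpha$, (25) holds for all $j$. On this event, (24) shows that $F=F_k$ in a neighbourhood of $X_k$ for every $k\le N$. Hence the run on $F$ coincides with the auxiliary run. Its output satisfies $|(u_j,x_N)|<b$ for all $j>N$.

Put $D=(1-1/\kappa')(\sum_{i=1}^n\rho^{2i})^{1/2}$. By (21) and (23),

$$\|x_N-x^*\|\ge\frac{\rho^ND}{\sqrt2}-b\sqrt n-2\sqrt{\kappa\nu},\qquad \big|\,\|x^*\|-D\,\big|\le2\sqrt{\kappa\nu}.$$

Choosing first $b$ and then $\nu$ sufficiently small gives (19). ∎

For $\kappa\ge4$ and $0<\xi\le\frac14$, Theorem 3 shows that relative accuracy $\xi$ requires at least a constant times $\sqrt\kappa\,\log(1/\xi)$ rounds. Nesterov's method [15], with restarts, attains this order on all of $\mathcal F(\gamma,\delta)$ using one gradient per round. The order is therefore exact.

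## 5. EXAMPLES

**Example 1.** The case $m=2$ shows how Lemma 1 works. Without the change of variables, the Hessian of $\varphi(y_1)+\varphi(y_2)$ is $\operatorname{diag}(d_1,d_2)$. Near the corner, its two entries can take the same value anywhere in $(0,1)$.

After the change of variables, $M=e^{TJ}$ near the corner. This matrix has rows $(\cosh T,\sinh T)$ and $(\sinh T,\cosh T)$. Thus $\det B=d_1d_2$ and $\operatorname{tr}B=(d_1+d_2)\cosh2T$. For $B\neq0$,

$$\frac{b_2}{b_1}\le\frac{4\det B}{(\operatorname{tr}B)^2}\le\frac1{\cosh^22T}.$$

The separation holds for all $d_1,d_2$. The logarithmic cutoff in (6) returns $M$ to the identity away from the corner, at an arbitrarily small cost in the Hessian.

**Example 2.** Let $F\in\mathcal S_\varepsilon$ with $\varepsilon\le\gamma$, and consider a linear system with operator $F''(x)$. Let $\lambda$ be the exceptional eigenvalue, or put $\lambda=\gamma$ if there is none. The polynomial

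$$(1-t/\gamma)(1-t/\delta)(1-t/\lambda)$$

has modulus at most $\kappa\varepsilon/\gamma$ on the spectrum. In exact arithmetic, three conjugate gradient steps therefore multiply the energy norm of the error by at most $\kappa\varepsilon/\gamma$. They multiply its norm in $H$ by at most $\kappa^{3/2}\varepsilon/\gamma$. Table 1 compares this with (19).

Table 1. Proved worst-case bounds for relative error $10^{-6}$, with $\kappa=10^6$, $\varepsilon=10^{-15}\gamma$ and $\dim H=\infty$.

| Problem | Method | Number of steps |
|---|---|---|
| Any linearization of any $F\in\mathcal S_\varepsilon$ | conjugate gradient | at most 3 |
| Minimization of $F\in\mathcal S_\varepsilon$ | any scheme of Section 4 | more than 9000 |

**Example 3.** The exceptional eigenvalue cannot be omitted from Theorem 1. Suppose that $F\in C^2$ and that no Hessian of $F$ has spectrum in $(\gamma+\varepsilon,\delta-\varepsilon)$. Put $c=(\gamma+\delta)/2$ and $d=(\delta-\gamma)/2-\varepsilon$.

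The derivative of $x\mapsto F'(x)-cx$ has an inverse of norm at most $1/d$ everywhere. By Hadamard's theorem [18], a $C^1$ map of a Banach space into itself whose derivative has a uniformly bounded inverse is a global diffeomorphism. The inverse map here is $1/d$-Lipschitz, so

$$\|F'(x)-F'(y)-c(x-y)\|\ge d\,\|x-y\|.$$

This inequality is preserved under pointwise convergence of gradients. It fails for $F_0=\frac c2\|\cdot\|^2$, which therefore cannot be approximated. Hence one is the least number of exceptional eigenvalues that gives density.

## 6. CONCLUSION

Smooth functionals whose Hessian spectra consist of two arbitrarily narrow clusters and one further eigenvalue are dense, on compact sets, among all functionals with the same outer spectral bounds. In infinite dimension, and for $\kappa\ge4$, their worst-case cost has the same order as that of the full class. Randomization, higher derivatives and finite-dimensional corrections do not change this.

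Thus the two extensions proposed in [1] cannot be combined into a global guarantee based only on clustered Hessian spectra. Some control over how the Hessian varies is necessary. In Theorems 2 and 3 the functional depends on the method and on the number of steps, its third derivatives are very large, and the sizes of its clusters change from point to point. The theorems make no assertion about classes in which the third derivatives are bounded in advance or the cluster sizes are fixed and finite.
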